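\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Breg}{\mathsf{B}}

\title{The Memory-Query Trade-off of Strongly Convex Min-Max Optimization at Finite Precision, with Application to Minimal Bounding Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the maximum of $n$ smooth, strongly convex functions on $\RR^d$ whose gradients differ by a bounded amount. A query returns the $n$ values at a point and one weighted average of the gradients, with polylogarithmically many bits of precision. For well-conditioned functions, smoothing the maximum reaches a normalized gap of $1/Q$ in $\tilde O(Q^{1/2})$ queries. We determine how memory improves this rate. With $M$ bits, the optimal number of queries for randomized algorithms is $T=Q^{1/3}+Q^{1/2}M^{-1/4}$, up to a factor $Q^{o(1)}$. This holds when $M$ is polynomial in $Q$, the common bound on $n$ and $d$ lies between $T$ and $M$, and the condition number is at most $Q^{2/3}$. For the $(1+\varepsilon)$-approximate minimal bounding sphere, the upper bound holds with $Q=1/\varepsilon$. We prove that it is optimal for the version in which the center and the queries are confined to a hyperplane.
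\end{abstract}

\section{Introduction}
Minimizing the largest of several convex costs is a basic task in facility location, robust learning and computational geometry. On large data, a method is limited both by how often it consults the data and by how much it keeps in memory.

Gokcesu, Gokcesu and Kozat \cite{GGK} treat smooth, strongly convex costs with the smoothing technique of \cite{Nesterov}. Each of their iterations needs all function values and one weighted average of the gradients. We call this a query. For well-conditioned costs and a normalized gap $1/Q$, their method uses $\tilde O(Q^{1/2})$ queries and stores a few vectors. For the bounding sphere, the same rate appears in \cite{SVZ}.

For bilinear games, Karmarkar, O'Carroll and Sidford \cite{KOS} reached the rate that corresponds to $Q^{1/3}$, matching the deterministic lower bound of \cite{KS}. Their method keeps an explicit low-rank model of the data, and they leave improvements in memory open. Methods that sample individual functions, such as \cite{CJJS}, are measured in a different access model.

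Woodworth and Srebro \cite{WS} asked how memory affects query complexity. Polynomial trade-offs are now known for black-box Lipschitz functions \cite{MSSV,BZJ,CP,MNS}, but they are not matched by algorithms over a range of memory sizes. They also rely on an oracle that hides all pieces of a maximum except one, whereas our queries show every value.

We find the trade-off for the min-max problem. Up to factors $Q^{o(1)}$, the optimal number of finite-precision queries with $M$ bits of memory is
\[
T=Q^{1/3}+Q^{1/2}M^{-1/4}.
\]
This requires that $M\le Q^{O(1)}$, that the bound on the number of functions and on the dimension lies between $T$ and $M$, and that the condition number is at most $Q^{2/3}$. For example, on problems of size $Q^{2/5}$, the optimal exponent with nearly linear memory is $2/5$. The exponent $1/3$ is reached with about $Q^{2/3}$ bits, and not with polynomially fewer.

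The algorithm shares with \cite{KOS} the idea of charging low-rank updates to the movement of proximal iterates at several scales. It also uses the local stability of the smoothed Hessian \cite{Ball}, accelerated proximal steps \cite{Guler} in primal-dual form \cite{CST}, and Nystr\"om preconditioning without a stored basis \cite{FTU,RandRAND}. The main difficulty is to carry such a preconditioner along while the Hessian changes.

The lower bound is suggested by the behavior of Krylov methods in finite precision \cite{Greenbaum,MMS}, but it applies to arbitrary algorithms. It uses the Gaussian exposure argument of \cite{SER} and a variant of the Krylov simulation of \cite{Chewi,DEM}. Those three works place no limit on memory.

We describe the model next. Sections \ref{sec:hess} and \ref{sec:alg} give the algorithm, Section \ref{sec:low} gives the lower bound, and Section \ref{sec:mbs} treats the bounding sphere.

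\subsection{Problem Description for Min-Max Optimization with Limited Memory}
We minimize $f(x)=\max_{1\le i\le n}f_i(x)$ over $\RR^d$ to within $\delta$. Each $f_i$ is twice continuously differentiable, and for all $i,j,x$,
\begin{equation}\label{eq:class}
\alpha I\preceq\nabla^2f_i(x)\preceq\beta I,\quad \|\nabla f_i(x)-\nabla f_j(x)\|\le L,\quad \|\nabla f_i(0)\|\le L,\quad |f_i(0)|\le L^2/\alpha .
\end{equation}
In \cite{GGK} the gradients are bounded on a search domain. We instead bound their differences everywhere, which holds for the bounding sphere.

Put $\kappa=\beta/\alpha$, $Q=L^2/(\alpha\delta)$ and $N=nd\kappa Q$. We rescale so that $\alpha=L=1$, and assume that $Q$ is large. The notation $\tilde O$ hides powers of $\log N$, and $C$ is a constant that may change between occurrences.

\begin{definition}
A query is a point $x$ and a probability vector $q$. Its answer is $(f_i(x))_{i\le n}$ and $\sum_iq_i\nabla f_i(x)$, with an arbitrary error of Euclidean norm at most $\mu(1+\|x\|)$. An $M$-bit algorithm keeps $M$ bits between queries. Each query and the output are functions of this state, and the next state is a function of the state and the answer. These functions may depend on the step number and on a random string. The algorithm must reach the gap $\delta$ with probability at least $2/3$.
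\end{definition}

\section{The Hessian of the Smooth Approximation}\label{sec:hess}
The functions $h_i=f_i-\frac12\|\cdot\|^2$ are convex and $\kappa$-smooth. For $s\ge\kappa$, let
\[
h(x)=\frac1s\log\sum_ie^{sh_i(x)},\qquad g_s=h+\tfrac12\|\cdot\|^2,\qquad p_i(x)=e^{s(h_i(x)-h(x))}.
\]
For a probability vector $q$, let $Z(q,x)$ be the $n\times d$ matrix with rows $\sqrt{q_i}\,(\nabla h_i(x)-\sum_jq_j\nabla h_j(x))^T$. Write $Z(x)=Z(p(x),x)$. By \cite[Lemmas 1--3]{GGK},
\begin{equation}\label{eq:hess}
f\le g_s\le f+\frac{\log n}{s},\qquad \nabla h=\sum_ip_i\nabla h_i,\qquad \nabla^2h=sZ^TZ+\sum_ip_i\nabla^2h_i .
\end{equation}
Since $\|Z\|_F\le1$, the function $h$ is convex and $2s$-smooth. A product with $Z(q,x)^T$ takes $O(1)$ queries. So does a product with $Z(q,x)$, by a finite difference of the values.

Define $\Breg(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ and $H_\sigma(Z)=\sigma I+sZ^TZ$. We write $H\asymp H'$ if $H/C\preceq H'\preceq CH$.

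\begin{lemma}\label{lem:Z}
The following hold, with square roots of vectors taken entrywise.
\begin{enumerate}
\item[(a)] $\|Z(q,x)-Z(y)\|_F\le3\|\sqrt q-\sqrt{p(y)}\|+2\big(\sum_ip_i(y)\|\nabla h_i(x)-\nabla h_i(y)\|^2\big)^{1/2}$.
\item[(b)] $\|\sqrt{p(x)}-\sqrt{p(y)}\|^2\le s\Breg(x,y)$ and $\|Z(x)-Z(y)\|_F^2\le36s\Breg(x,y)$.
\item[(c)] If $\|x-y\|\le1/s$, then $p_i(y)/p_i(x)\in[e^{-1},e]$. If also $q_i/p_i(x)\in[e^{-2},e^2]$ for all $i$ and $\sigma\ge\kappa$, then $\sigma I+\nabla^2h(y)\asymp H_\sigma(Z(q,x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the right side of (a) as $3u+2v$. The two mean gradients differ by at most $\|q-p(y)\|_1+v\le2u+v$. Replacing first the row weights, then the gradients and then the mean changes the matrix by at most $u$, $v$ and $2u+v$.

For (b), let $\Breg_i$ be the Bregman divergence of $h_i$. The definition of $p$ gives
\[
\Breg(x,y)=s^{-1}\mathrm{KL}(p(y)\|p(x))+\sum_ip_i(y)\Breg_i(x,y).
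\]
The quantity $\|\sqrt{p(x)}-\sqrt{p(y)}\|^2$ is at most this KL divergence. Also $\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2\kappa\Breg_i(x,y)$. Now apply (a).

The first claim of (c) holds because each $h_i-h_j$ is $1$-Lipschitz. For a unit vector $u$, the norm $\|Z(q,x)u\|$ is the standard deviation of $\langle\nabla h_i(x),u\rangle$ under $q$. Replacing $q$ by $p(y)$ changes it by a bounded factor. Replacing $x$ by $y$ changes it by at most $\kappa/s$. Since $s(\kappa/s)^2\le\kappa\le\sigma$, the claim follows from \eqref{eq:hess}.
\end{proof}

\section{Accelerated Optimization with Limited Memory}\label{sec:alg}
All numbers are stored with $O(\log^2N)$ bits. A \emph{solver} for $H$ is a routine that applies $H^{-1}$ to a vector. We describe each step in exact arithmetic and note that it amplifies errors by at most $N^{O(1)}$. The errors are collected in Theorem \ref{thm:up}.

\subsection{Moving a Solver}
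\begin{lemma}\label{lem:move}
Let $Z,Z'$ be matrices of the form $Z(q,x)$. Let $1\le\sigma,s\le N^{O(1)}$ and $j=1+s\|Z-Z'\|_F^2/\sigma$. Given a solver for $H_\sigma(Z)$, one can build a solver for $H_\sigma(Z')$ with probability $1-N^{-C}$. It stores $\tilde O(n+d+j^2)$ further bits. Each call uses $\tilde O(1)$ queries and calls to the old solver, and the construction uses $\tilde O(j)$ of them.
\end{lemma}
\begin{proof}
Call the two matrices $H$ and $H'$, and let $\Delta=s(Z-Z')^T(Z-Z')$. Products with $O(\log N)$ random sign vectors estimate $\tr\Delta$, and hence $j$, within a factor of two.

Take $d$ rows of a $\pm1$ Hadamard matrix of order at most $2d$, and multiply them by random signs. By the Hanson--Wright inequality, every column $\omega$ has $\omega^T\Delta\omega\le C\tr\Delta\log N$ with high probability. Sample $j'=\lceil Cj\log^2N\rceil$ columns independently, and divide them by $\sqrt{j'}$ to form $\Omega$. This matrix is described by $\tilde O(d+j)$ bits.

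The matrix Chernoff bound \cite{Tropp} states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$ and with total mean $I$, is at least $I/2$ except with probability $de^{-1/(8\rho)}$. Conjugating by $(\Delta+\sigma I)^{-1/2}$, we obtain
\[
\Delta^{1/2}\Omega\Omega^T\Delta^{1/2}+\sigma I\succeq\tfrac12(\Delta+\sigma I).
\]
Thus $Y=\Delta\Omega/\sqrt\sigma$ satisfies $YY^T\succeq(\Delta^2-\sigma\Delta)/(2\sigma)\succeq\Delta-2\sigma I$. We do not store $Y$, since products with $Y$ and $Y^T$ take $O(1)$ queries.

We have $H'\preceq2H+2\Delta$ and $H\preceq2H'+2\Delta$. Hence $P=H+YY^T$ and $P'=H'+YY^T$ satisfy $P/6\preceq P'\preceq6P$. The Woodbury formula gives
\begin{align*}
P^{-1}&=H^{-1}-H^{-1}Y(I+Y^TH^{-1}Y)^{-1}Y^TH^{-1},\\
H'^{-1}&=P'^{-1}+P'^{-1}Y(I-Y^TP'^{-1}Y)^{-1}Y^TP'^{-1}.
\end{align*}
The iteration $u\leftarrow u+\frac16P^{-1}(b-P'u)$ converges to $P'^{-1}b$ with ratio $35/36$ in the $P$-norm. We compute the two $j'\times j'$ matrices column by column, and store their inverses.

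The last inverse equals $I+Y^TH'^{-1}Y$. So every matrix above has norm $N^{O(1)}$, and errors grow by at most that factor.
\end{proof}

\subsection{Recursive Acceleration}
A \emph{task} $(\lambda,c,x,v)$ asks for the minimizer $z$ of $h+\frac\lambda2\|\cdot-c\|^2$, given two starting points $x$ and $v$. Its \emph{potential} is
\[
V=\Breg(x,z)+\tfrac\lambda2\|v-z\|^2 .
\]
For $\theta>1$, one step on this task is
\begin{equation}\label{eq:step}
\begin{gathered}
v'=x+(v-x)/\theta,\qquad c'=v'+(c-v)/\theta^2,\\
x^+=\text{the solution of the subtask }(\theta^2\lambda,c',x,v'),\qquad v^+=x+\theta(x^+-x).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
Let $V'$ be the potential of the subtask, and let $V^+$ be that of $(\lambda,c,x^+,v^+)$. Then $\frac{\theta}{\theta-1}V^++V'\le V$. An error $\epsilon$ in $x^+$ increases $\sqrt{V^+}$ by at most $(\sqrt s+\theta\sqrt\lambda)\epsilon$.
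\end{lemma}
\begin{proof}
Since $v^+-v=\theta(x^+-v')$, we have $V'=\Breg(x,x^+)+\frac\lambda2\|v^+-v\|^2$. The two optimality conditions give
\[
u:=\nabla h(x^+)-\nabla h(z)=-\lambda(v^+-z)-(\theta-1)\lambda(v^+-v).
\]
Therefore
\[
\langle u,v^+-z\rangle=-\lambda\|v^+-z\|^2-\tfrac{(\theta-1)\lambda}2\big(\|v^+-v\|^2+\|v^+-z\|^2-\|v-z\|^2\big).
\]
On the other hand, $v^+-z=(x^+-z)+(\theta-1)(x^+-x)$. The three-point identity for $\Breg$ gives
\[
\langle u,v^+-z\rangle\ge\Breg(x^+,z)+(\theta-1)\big(\Breg(x,x^+)+\Breg(x^+,z)-\Breg(x,z)\big).
\]
Comparing the two displays proves the inequality. For the error bound, $\Breg(\cdot,z)$ is nonnegative and $2s$-smooth, so its square root is $\sqrt s$-Lipschitz.
\end{proof}

Thus the potentials of all subtasks of a task add up to at most its own potential. Most tasks deep in the recursion therefore have small potential, and these can be solved directly.

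Fix an integer $1\le k\le N$. Let $\lambda_0=\max\{\kappa,s/k\}$, and let $\Sigma$ consist of the numbers $2^i\lambda_0\le N^C$ with $i\ge0$.

\begin{lemma}\label{lem:leaf}
Suppose that $\lambda_0\le\lambda\le N^{O(1)}$ and $V\le\lambda/(32s^2)$. Given solvers for $H_\sigma(Z(x))$ for all $\sigma\in\Sigma$, the task can be solved with $\tilde O(1)$ queries and solver calls, with probability $1-N^{-C}$.
\end{lemma}
\begin{proof}
We have $\|v-z\|\le\rho:=1/(4s)$. Move each $p_i(x)$ to the nearest point of $[p_i(v)/e,\,ep_i(v)]$, and normalize the result to a probability vector $q$. This interval contains $p_i(z)$, so
\[
\|\sqrt q-\sqrt{p(z)}\|\le2\|\sqrt{p(x)}-\sqrt{p(z)}\|\le2\sqrt{sV}.
\]
Lemma \ref{lem:Z}(a) gives $\|Z(q,v)-Z(z)\|_F\le6\sqrt{sV}+2\kappa\sqrt{2V/\lambda}\le9\sqrt{sV}$. With part (b), $\|Z(q,v)-Z(x)\|_F^2\le225sV\le8\lambda/s$. Lemma \ref{lem:move}, with $j\le9$, now gives solvers for $H_\sigma(Z(q,v))$ for all $\sigma\ge\lambda$ in $\Sigma$.

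Let $z_\nu$ minimize $\phi_\nu=h+\frac\lambda2\|\cdot-c\|^2+\frac\nu2\|\cdot-v\|^2$. Then $\|z_\nu-v\|\le\rho$. Choose $I\ge0$ minimal with $2^I\lambda\ge2s$. Starting from $v$, we minimize $\phi_\nu$ successively for $\nu=2^I\lambda,\dots,2\lambda,\lambda,0$.

Each phase starts at a point where $\|\nabla\phi_\nu\|\le(\lambda+\nu)\rho$. By strong convexity, its initial sublevel set lies within $\rho$ of $z_\nu$, and thus within $2\rho$ of $v$. On the larger ball of radius $4\rho$, Lemma \ref{lem:Z}(c) gives $\nabla^2\phi_\nu\asymp H_\sigma(Z(q,v))$, where $\sigma\in\Sigma\cap[\lambda+\nu,2(\lambda+\nu))$. Gradient descent with this preconditioner and a small constant step stays in the sublevel set and converges with a constant ratio. Errors grow by at most $N^{O(1)}$.
\end{proof}

\subsection{Algorithm Description}
We set $\theta=\exp\sqrt{\log N}$. The recursion is given in Algorithm \ref{alg}. Its root builds its solvers from the trivial ones for $H_\sigma(0)=\sigma I$. A call at depth $j$ has tolerance $N^{-C(j+1)}$.

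\begin{algorithm}[h]
\caption{Solve$(\lambda,c,x,v)$}\label{alg}
For each $\sigma\in\Sigma$, build a solver for $H_\sigma(Z(x))$ from the caller's, by Lemma \ref{lem:move}. Keep these until this call returns.\\
\If{$\lambda\ge\lambda_0$}{
Run the procedure of Lemma \ref{lem:leaf} within its stated budget, abandoning it on overflow.\\
If it gives $y$ with $\|\nabla h(y)+\lambda(y-c)\|$ below the tolerance, return $y$.}
Repeat $\lceil\theta\log^2N\rceil$ times: perform \eqref{eq:step} by a recursive call, and set $(x,v)\leftarrow(x^+,v^+)$.\\
Return $v$.
\end{algorithm}

\begin{theorem}\label{thm:up}
Assume \eqref{eq:class} and $\mu\le\exp(-C\log^{3/2}N)$. For every $1\le k\le N$, the gap $\delta$ is reached with probability $1-1/N$ using $\tilde O(n+d+k^2)$ bits and
\[
\big(k+\sqrt\kappa+\sqrt{Q/k}\big)N^{o(1)}
\]
queries. The memory bound includes all random bits that are reused.
\end{theorem}
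\begin{proof}
We minimize $g_s$ to within $1/(2s)$ for $s=\kappa,2\kappa,4\kappa,\dots$, and stop once $s\ge Q(1+\log n)$. By \eqref{eq:hess}, this suffices. The first stage has condition number $O(\kappa)$. It takes $\tilde O(\sqrt\kappa)$ steps of Nesterov's method, which tolerates our errors \cite{SLB}.

Each later stage calls Solve$(1,0,x,x)$ at the previous output $x$. Its potential is
\[
g_s(x)-\min g_s\le V_0:=(1+2\log n)/s .
\]

\emph{Accuracy.} By Lemma \ref{lem:step}, each step contracts the potential by $1-1/\theta$. A call therefore meets its tolerance if its subtasks meet theirs, which are $N^C$ times smaller. By the same lemma, the potentials at any one depth add up to at most $2V_0$, including errors.

Every task with $\lambda\ge64s^2V_0$ is then covered by Lemma \ref{lem:leaf}, so the depth is $O(\sqrt{\log N})$. The tolerances and the nested solvers each lose a factor $N^{O(1)}$ per level. Finite differences have error $N^{O(1)}\sqrt\mu$. The assumed precision is therefore enough.

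\emph{Number of tasks.} At depth $j$ we have $\lambda=\theta^{2j}$, and there are at most $(2\theta\log^2N)^j$ tasks. Hence at most $\sqrt{\lambda_0}N^{o(1)}$ tasks have $\lambda<\lambda_0$. A task with $\lambda\ge\lambda_0$ recurses only if $V>\lambda_0/(32s^2)$. Each depth has at most $64s^2V_0/\lambda_0=O(k\log N)$ such tasks. In total there are $(k+\sqrt{\lambda_0})N^{o(1)}$ tasks.

\emph{Cost of the solvers.} In a task of initial potential $V$, every iterate $x$ has $\Breg(x,z)\le V$, up to negligible errors. By Lemma \ref{lem:Z}(b), each of its subtasks uses Lemma \ref{lem:move} with $j=O(1+ksV)$. The root uses $j\le1+k$. These values are $O(k\log N)$, and their sum over all tasks is $(k+\sqrt{\lambda_0})N^{o(1)}$. Any solver call unfolds into $(\log N)^{O(\sqrt{\log N})}=N^{o(1)}$ queries. This proves the query bound.

Only the tasks on the current recursion path and their solvers are stored, which proves the memory bound. A union bound covers the randomized constructions.
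\end{proof}

\section{Optimality of the Trade-off}\label{sec:low}
We first prove a lower bound for a linear system, and then embed that system in a min-max problem. The matrix has a Gaussian part, which requires a long chain of products, and some large eigenvalues, which amplify errors along the chain. We show that $k^2$ bits allow only polylogarithmic progress in any $w$ consecutive products. The notation of this section is independent of Sections \ref{sec:hess} and \ref{sec:alg}.

\subsection{The Hard Matrix}
Fix $c\in(0,1/2)$ and let $D\to\infty$. Let $\nu\le1$ be a noise level with $\ell:=\log(D/\nu)\le(\log D)^{O(1)}$. For an integer $k\in[\sqrt D,D\ell^{-70}]$, put
\[
w=\lfloor D/(k\ell^{70})\rfloor,\quad r=kw,\quad \eta=\max\{1/k,D^{c-1}\},\quad K=\ell^{10},\quad \tau=\ell^{-32}.
\]
Note that $r\le D\ell^{-70}$ and $w\le\sqrt D\ell^{-70}\le k$.

By a GOE matrix we mean a symmetric matrix with independent centered Gaussian entries, of variance $1/D$ off the diagonal and $2/D$ on it. The $D\times D$ matrix $A$ is a uniformly random rotation of the direct sum of a GOE matrix $W$ and the diagonal matrix with entries
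\begin{equation}\label{eq:nodes}
\lambda_j=\cot(\pi j/r),\qquad k\le j\le r-k .
\end{equation}
We call these numbers the \emph{nodes}. They lie in $[-w,w]$. We view $W$ as acting on its rotated subspace $\mathcal S$, whose codimension is at most $r$.

A \emph{product} with a vector $x$ of norm at most $1$ returns $Ax$ plus independent $\mathcal N(0,\nu^2I/D)$ noise. The goal is to compute $(A-\ii\eta)^{-1}b$ to within $1/D$, for a fixed real unit vector $b$. We use two standard facts.

\emph{Semicircle law.} Let $W$ be GOE of order $D-O(r)$, and let $u$ be a fixed real unit vector. The local semicircle law \cite{BK} gives $u^T(W-\ii\eta)^{-1}u\to\ii$ in probability. At the much coarser scale $\tau$, the same law and Gaussian concentration show that each of the following fails with probability at most $\exp(-D^{3/4})$.
\begin{enumerate}
\item[(S1)] The compression of $(W-\ii\tau)^{-1}$ to a fixed real subspace of dimension at most $w+1$ is $\ii I+O(\tau)$.
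\item[(S2)] $\|W\|\le3$, and $A$ is \emph{regular}. This means that $\|A\|\le D$ and that each interval of length $\tau$ in $[-1,1]$ contains between $\tau D/10$ and $\tau D$ eigenvalues of $A$.
\end{enumerate}

\emph{Change of measure.} Consider $q$ successive conditionally Gaussian vectors with covariance $\nu^2I/D$. Shift their means by predictable vectors of norm at most $\nu/\sqrt{2qD}$. The likelihood ratio has second moment at most $2$. By Cauchy--Schwarz, the probabilities $P,P'$ of an event under the two laws, in either order, satisfy
\begin{equation}\label{eq:com}
P^2\le2P'.
\end{equation}

\subsection{Short Computations Cannot Filter a Fresh Vector}
A \emph{filter} receives $\xi\sim\mathcal N(0,I/D)$, makes at most $w$ products with unlimited memory, and outputs $u\in\RR^D$. It \emph{succeeds} if
\[
\|\xi\|\le2,\qquad\|u\|\le2,\qquad|u^T(A-\ii\tau)^{-1}\xi|\ge\ell^3 .
\]
We assume $w\ge4$ in this subsection, so there are at least $r/2$ nodes. We begin with a fixed polynomial.

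\begin{lemma}\label{lem:poly}
Let $\Lambda$ be a regular diagonal matrix whose entries include the nodes. Fix $v\in\RR^D$ and a real polynomial $p$ of degree at most $w$. Let $u=p(\Lambda)\xi+v$. The event that $\|\xi\|\le2$, $\|u\|\le3$ and $|u^T(\Lambda-\ii\tau)^{-1}\xi|\ge\ell^3/2$ has probability at most $e^{-r\ell^2}$.
\end{lemma}
\begin{proof}
Let $\Psi=\log^+(|p|/D)$. The coordinate of $u$ at the node $\lambda_j$ lies in $[-3,3]$ with probability at most $e^{-\Psi(\lambda_j)}$, independently for different $j$. So we may assume that $\sum_j\Psi(\lambda_j)\le r\ell^2$.

Then at least $r/4\ge w+1$ nodes have $\Psi\le4\ell^2$. The nodes are at least $1/D$ apart. Lagrange interpolation gives
\[
\Psi(\lambda)\le4\ell^2+Cw\log\big(D(1+|\lambda|)\big),\qquad\lambda\in\RR.
\]
In $\int_0^\pi\Psi(\cot\varphi)\,d\varphi$, the two end intervals of length $\pi/w$ therefore contribute $O(\ell^2)$. On the rest, the integrand has at most $2w$ monotone pieces, so its variation is $O(w\ell^2+w^2\ell)=O(r\ell^2)$. Its Riemann sum at the nodes has mesh $\pi/r$ and value at most $\pi\ell^2$. Hence
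\[
\int_\RR\frac{\Psi(\lambda)}{1+\lambda^2}\,d\lambda=O(\ell^2).
\]

Poisson's inequality in each half-plane now gives $|p(x\pm2\ii)|\le e^{a(1+x^2)}$ for real $x$, with $a=C\ell^2$. Apply the maximum principle to $p(z)e^{-az^2}$ on the strip $|\mathrm{Im}\,z|\le2$. It gives $|p(z)|\le e^{9a}$ for $|z|\le2$. So a Taylor polynomial $p_0$ of degree $j_0=\lceil C\ell^2\rceil$ is within $1$ of $p$ on $[-1,1]$.

Let $P=\max_{[-1,1]}|p_0|$. By Markov's polynomial inequality, $|p_0|\ge P/2$ on an interval of length $1/(2j_0^2)$. This interval contains $n_0\ge D/(Cj_0^2)$ entries of $\Lambda$. Suppose that $P/j_0$ exceeds a large constant. Translating a centered Gaussian can only reduce the probability of a centered ball, so
\[
\Pr(\|u\|\le3)\le\Pr(\chi^2_{n_0}\le144D/P^2)\le e^{-n_0/C}\le e^{-r\ell^2}.
\]

Otherwise, $|p|\le C\ell^2$ on $[-1,1]$. Let $v_1$ be the part of $v$ on the coordinates with $|\Lambda_{ii}|\le1$. The event is empty unless $\|v_1\|\le C\ell^2$. On the event, the correlation is at most
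\[
6+C\ell^2\sum_{|\Lambda_{ii}|\le1}\frac{\xi_i^2}{|\Lambda_{ii}-\ii\tau|}+|v_1^T(\Lambda-\ii\tau)^{-1}\xi| .
\]
By regularity, the sum has mean $O(\log\ell)$. Bernstein's inequality and a Gaussian tail bound make the whole expression $O(\ell^2\log\ell)<\ell^3/2$, except with probability $Ce^{-D\tau^2/C}\le e^{-r\ell^2}$.
\end{proof}

\begin{lemma}\label{lem:filter}
Fix a constant $C_1$ and a filter. With probability at least $1-e^{-k^2\ell^2/3}$, either $A$ is not regular, or the filter succeeds with conditional probability less than $e^{-C_1r\ell}$ given $A$.
\end{lemma}
\begin{proof}
Condition on a regular spectrum $\Lambda$. Then $A=U\Lambda U^T$ with $U$ Haar distributed. Run the filter $\lceil k/w\rceil$ times on the same $A$, with independent inputs and noise.

We keep a list of vectors, whose current span is $\mathcal V$. Each input and each answer is appended. Before each product with $x$, and before each output $x$, choose a unit vector $z\perp\mathcal V$ with $x\in\mathcal V+\RR z$. Append $\hat z=\varrho z+z'$, where $D\varrho^2\sim\chi^2_{D-\dim\mathcal V}$ and $z'\sim\mathcal N(0,P_{\mathcal V}/D)$ are fresh. The final list has $q\le8k$ vectors.

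Given the listed vectors and their images under $U^T$, the map $U^T$ is uniform among the orthogonal maps with those values. This follows by induction, because the image of an answer is $\Lambda U^Tx$ plus independent noise, and $U^Tx$ is already known. Consequently, the images of the inputs, of the vectors $\hat z$ and of the noise vectors are independent isotropic Gaussians.

Call the list \emph{proper} if each vector has norm at most $2D$ and is at distance at least $\nu/2$ from the span of the earlier ones. Given $A$ and the past, each vector violates this with probability at most $e^{-D/C}$. Let $P_0$ be the probability that the conditional success probability is at least $e^{-C_1r\ell}$. The probability $P$ that all runs succeed and the list is proper satisfies
\begin{equation}\label{eq:Plow}
P\ge P_0\,(e^{-C_1r\ell}/2)^{\lceil k/w\rceil}\ge P_0e^{-Ck^2\ell}.
\end{equation}

We now describe the images $v_1,\dots,v_q$ of a proper list by a short program. Let $\Gamma=(D/\nu)^{10}$, and allow as coefficients only the multiples of $1/\Gamma$ in $[-\Gamma,\Gamma]$. Inductively, choose a combination $o_i$ of $v_i,o_1,\dots,o_{i-1}$ within $1/D$ of the $i$th Gram--Schmidt vector. This is possible because the earlier $o_j$ span the same space as the earlier $v_j$ and have singular values in $[1/2,2]$.

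Likewise, the image of each multiplied vector and of each successful output is within $\nu D^{-4}$ of an allowed combination $\tilde x$ of the available $o_j$. Write the image of each answer as $\Lambda\tilde x$ plus a modified noise vector. The modification is predictable and has norm at most $\nu D^{-3}$. Set it to zero once the list is improper. By \eqref{eq:com}, we may compare with independent Gaussians.

There are $e^{O(k^2\ell)}$ choices of all coefficients. Fix one. The rounded output of run $j$ is then $p_j(\Lambda)\xi_j+v_j'$, where $\xi_j$ is the image of its input and $\deg p_j\le w$. The vector $v'_j$ depends only on the other Gaussians up to the end of that run. Applying Lemma \ref{lem:poly} run by run, and then a union bound, gives
\[
P^2\le2e^{O(k^2\ell)}e^{-k^2\ell^2}.
\]
With \eqref{eq:Plow}, this proves the lemma.
\end{proof}

\subsection{Limited Memory Makes Every Window Slow}
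Consider an algorithm that makes $T\le r$ products, with vectors $x_1,\dots,x_T$. Fix its random string.

We first make a small modification. Let $\nu'=\nu/D^2$. Draw hidden independent vectors $\zeta_t\sim\mathcal N(0,P_{\mathcal S}/D)$, and add $\nu'W\zeta_t$ to the $t$th answer. By Pinsker's inequality, this changes the joint law of $A$, the $\zeta_t$ and the answers by $O(1/D)$ in total variation. We work with the modified process from now on. In it, $W$ is applied to $\tilde x_t=P_{\mathcal S}x_t+\nu'\zeta_t$.

Let $e_t$ be the Gram--Schmidt vectors of the $\tilde x_t$. Let $\Pi_t$ project onto the orthogonal complement of $e_1,\dots,e_t$ in $\mathcal S$. Let $\mathcal F_t$ record $\mathcal S$, the action of $A$ on $\mathcal S^\perp$, all $\zeta_s$, and the noise and $We_s$ for $s\le t$. By rotation invariance, given $\mathcal F_{t-1}$, the quantities
\[
g_t=\Pi_tWe_t\sim\mathcal N(0,\Pi_t/D),\qquad\omega_t=e_t^TWe_t\sim\mathcal N(0,2/D),\qquad\Pi_tW\Pi_t
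\]
are independent, and the last is GOE on the range of $\Pi_t$.

\begin{definition}
A window is an interval of at most $w$ steps. Let $E$ and $G$ have the vectors $e_t$ and $g_t$ of the window as columns. The matrix $J=E^TG$ is strictly lower triangular. The window is slow if $X=(I+\ii J)^{-1}$ has norm at most $K$.
\end{definition}

For comparison, $w$ exact Lanczos steps on $W$ make $J$ nearly a shift, so that $\|X\|$ is of order $w$.

With probability $1-O(1/D)$, all steps and windows satisfy
\begin{equation}\label{eq:typ}
\sigma_{\min}[\tilde x_1\cdots\tilde x_T]\ge\nu'/2,\quad\|\zeta_t\|\le2,\quad|\omega_t|\le\tau,\quad\|G^TG-I\|\le\tau .
\end{equation}
For the first bound, use the unmodified process, where the $\zeta_t$ are independent of the $x_t$, and project away from all $P_{\mathcal S}x_t$. For the last, use $|g_s^Tg_t|\le\ell/\sqrt D$ for $s\ne t$ and Gershgorin's theorem.

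\begin{lemma}\label{lem:slow}
If the algorithm has at most $k^2$ bits of memory, or if $w\le3$, then all windows are slow with probability at least $1-1/\ell$.
\end{lemma}
\begin{proof}
For $w\le3$ this follows from \eqref{eq:typ}. Otherwise, suppose that the claim fails. We construct a filter that contradicts Lemma \ref{lem:filter}.

\emph{Step 1: a direction known before the window.} Assume \eqref{eq:typ}, and take a minimal window that is not slow. Halve it repeatedly. This writes $X-I$ as a sum of at most $\ell$ block diagonal matrices. Each block is the corner $-\ii X_2E_2^TG_1X_1$ that belongs to two adjacent subwindows. Some corner has norm at least $(K-1)/\ell$. By minimality, $\|X_1\|,\|X_2\|\le K$.

Let the first of these subwindows end at $t$. For a unit vector $u$ and $v=X_1u$, we have $\|J_1v\|\ge\|v\|-1$. Hence
\[
\|\Pi_tG_1v\|^2=\|G_1v\|^2-\|J_1v\|^2\le3K .
\]
Since $E_2^T=E_2^T\Pi_t$, the map $X_2E_2^T$ has norm at least $\ell^4/2$ on the complex span of $\Pi_tG_1$.

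Pass to a real or imaginary part, and then to a $1/2$-net of at most $5^w$ real unit vectors. Pigeonhole over the net and the subwindows. We obtain a fixed window $(t,t']$ and an $\mathcal F_t$-measurable unit vector $\psi=\Pi_t\psi$ with the following property. With probability at least $4e^{-\sqrt D}$, the bounds \eqref{eq:typ} hold up to $t'$, and this window has
\begin{equation}\label{eq:fast}
\|X\|\le K,\qquad\|XE^T\psi\|\ge\ell^4/8 .
\end{equation}

\emph{Step 2: correlation with a resolvent.} Let $y=(\Pi_tW\Pi_t-\ii\tau)^{-1}\psi$. Put $G_o=\Pi_{t'}G=G-EJ$ and $R=(\Pi_{t'}W\Pi_{t'}-\ii\tau)^{-1}$. Eliminating $\Pi_{t'}y$ gives
\[
\big(J+J^T+\operatorname{diag}(\omega_s)-\ii\tau-G_o^TRG_o\big)E^Ty=E^T\psi-G_o^TR\,\Pi_{t'}\psi .
\]
Except with probability $C\exp(-D^{3/4})$, we have $\|G^T\psi\|\le\tau$ and $|\psi^Ty|\le2$, and (S1) applies to $R$ on the span of $G_o$ and $\Pi_{t'}\psi$. Then
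\[
G_o^TRG_o=\ii(I-J^TJ)+O(\tau),\qquad G_o^TR\,\Pi_{t'}\psi=-\ii J^TE^T\psi+O(\tau).
\]
The equation becomes
\[
\big(-\ii(I+\ii J^T)(I+\ii J)+O(\tau)\big)E^Ty=(I+\ii J^T)E^T\psi+O(\tau).
\]
Thus $E^Ty=\ii XE^T\psi+O(K^3\tau)$, and $K^3\tau=o(1)$.

Let $\Pi'=\Pi_t-\psi\psi^T$, $W'=\Pi'W\Pi'$ and $\xi_0=\Pi'W\psi$. Then $y=(\psi^Ty)\big(\psi-(W'-\ii\tau)^{-1}\xi_0\big)$. By \eqref{eq:fast}, some real unit vector $u$ in the span of $E$ satisfies
\begin{equation}\label{eq:corr}
|u^T(W'-\ii\tau)^{-1}\xi_0|\ge\ell^4/30 .
\end{equation}
This happens, together with \eqref{eq:typ} up to $t'$, with probability at least $3e^{-\sqrt D}$.

\emph{Step 3: a fresh input.} Given $\mathcal F_t$ and $A$, draw $\xi\sim\mathcal N(0,\Pi'/D)$. Rerun the window, from the same memory state and with new noise, on
\[
A_\xi=A+(\xi-\xi_0)\psi^T+\psi(\xi-\xi_0)^T .
\]
This resamples part of an unexposed row, so $(\mathcal F_t,A_\xi)$ has the law of $(\mathcal F_t,A)$. The matrix $W'$ is unchanged. Hence the rerun satisfies \eqref{eq:corr}, with $\xi$ in place of $\xi_0$, with the same probability.

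The difference $(A-\ii\tau)^{-1}-(W'-\ii\tau)^{-1}$ has rank $O(r)$ and norm at most $2/\tau$, and it does not depend on $\xi$. It maps $\xi$ to a vector of norm at most $1$, except with probability $e^{-D\tau^2/C}$.

It follows that there is a set of outcomes $(\mathcal F_t,A)$, of probability at least $e^{-\sqrt D}$, with two properties. They satisfy (S2). Also, with conditional probability at least $e^{-\sqrt D}$, the rerun satisfies \eqref{eq:typ} up to $t'$, has $\|\xi\|\le3/2$, and gives
\[
|u^T(A-\ii\tau)^{-1}\xi|\ge2\ell^3 .
\]
Fix such an outcome.

\emph{Step 4: removing the past.} By \eqref{eq:typ}, $u$ is a combination of $\tilde x_1,\dots,\tilde x_{t'}$ with coefficient norm at most $2/\nu'$. Therefore
\[
u=\sum_{t<s\le t'}\gamma_sx_s+v,\qquad\|\gamma\|\le2/\nu',\qquad\|v\|\le D/\nu'.
\]
Here $v$ lies in the span of $\mathcal S^\perp$, of $e_1,\dots,e_t$ and of the $\zeta_s$ of the window. This space has dimension at most $3r$ and is fixed by $\mathcal F_t$.

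A net of $e^{O(r\ell)}$ pairs $(\gamma,v)$ thus approximates $u$ to within $1/D$. One pair of the net works with conditional probability at least $e^{-Cr\ell}$. Record this pair, the memory state at time $t$, and the vectors $\psi$ and $\xi_0$. Round all entries to multiples of $\nu'/D$. The record has $k^2+O(D\ell)=O(k^2\ell)$ bits.

Each record defines a filter. On input $\bar\xi\sim\mathcal N(0,I/D)$, it runs the window from the recorded state. It simulates products with $A_{\bar\xi}$ from products with $A$ and the recorded vectors. It outputs $\sum_s\gamma_sx_s+v$.

With probability at least $e^{-Cr\ell}$, independently of $\xi=\Pi'\bar\xi$, we have $\|\bar\xi-\xi\|\le\nu'$. If also $\|\xi\|\le3/2$, the simulated answers have means within $O(\nu')$ of those in the rerun. By \eqref{eq:com} and Jensen's inequality, the filter succeeds with probability at least $e^{-C_1r\ell}$, for some constant $C_1$.

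So, with probability at least $e^{-\sqrt D}$, the matrix $A$ is regular and one of $e^{O(k^2\ell)}$ fixed filters has this success probability. Lemma \ref{lem:filter} bounds that probability by $e^{O(k^2\ell)-k^2\ell^2/3}$, which is a contradiction.
\end{proof}

\subsection{Slow Windows Cannot Solve the System}
\begin{lemma}\label{lem:lin}
Under the assumption of Lemma \ref{lem:slow}, an algorithm with at most $w/(\eta\ell^{23})$ products computes $(A-\ii\eta)^{-1}b$ to within $1/D$ with probability $o(1)$.
\end{lemma}
\begin{proof}
We may assume that the output has norm at most $2/\eta$. Append two products, with its real and imaginary parts multiplied by $\eta/2$. Let $T$ be the total number of products. We follow a surrogate solution that depends only on the exposed part of $W$, and show that it stays too short.

\emph{Step 1: the surrogate.} For $|\sigma-\ii|\le1/2$, define on $\mathcal S$ the complex symmetric matrix
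\[
R_t(\sigma)=(W-\Pi_tW\Pi_t-\ii\eta-\sigma\Pi_t)^{-1}.
\]
For $y=R_t(\sigma)v$ we have
\begin{equation}\label{eq:ward}
\mathrm{Im}\,v^*y=\eta\|y\|^2+\mathrm{Im}\,\sigma\,\|\Pi_ty\|^2 .
\end{equation}
Hence $\|\Pi_tR_t\Pi_t\|\le2$ and $\|R_t\Pi_t\|\le\eta^{-1/2}$. By the Schur complement formula, $\Pi_tR_t\Pi_t+(\sigma+\ii\eta)^{-1}\Pi_t$ has rank at most $t$. So the analytic function
\[
\Phi_t(\sigma)=\sigma-D^{-1}\tr\Pi_tR_t(\sigma)
\]
equals $\sigma+1/\sigma+O(\ell^{-70})$. By Rouch\'e's theorem, it has a unique zero $\sigma_t=\ii+O(\ell^{-70})$. Near this zero, $\Phi_t'=2+o(1)$.

The matrices $\Pi_tR_t(\sigma)\Pi_t$ at consecutive times differ by a matrix of bounded rank and norm. Thus $\Phi_t-\Phi_{t-1}=O(1/D)$ and $\sigma_t-\sigma_{t-1}=O(1/D)$. Set $R_t=R_t(\sigma_t)$. Then
\begin{equation}\label{eq:near}
\|\Pi_tR_t\Pi_t-\ii\Pi_t\|_F^2=O(r).
\end{equation}

\emph{Step 2: one product.} Let $b_0\in\mathcal S$ be real and $\mathcal F_0$-measurable, with $\|b_0\|\le1$. Put $y_t=R_tb_0$, $F_t=\|\Pi_ty_t\|$ and $a_t=e_t^Ty_{t-1}$. In this step, $R,y,\sigma,F$ refer to time $t-1$, and $e,g,\omega$ refer to time $t$. Expectations are conditional on $\mathcal F_{t-1}$.

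The resolvent identity gives $y_t-y=-Rv_t$, where $v_t=u_1g+u_2e+v^\circ$ and
\[
u_1=e^Ty_t,\qquad u_2=g^Ty_t+(\omega+\sigma)u_1,\qquad v^\circ=(\sigma-\sigma_t)\Pi_ty_t .
\]
With $\Xi=\omega+\sigma-g^TRg$, substitution gives
\begin{align*}
u_1&=a_t-u_1e^TRg-u_2e^TRe-e^TRv^\circ,\\
u_2&=g^Ty+u_1\Xi-u_2g^TRe-g^TRv^\circ .
\end{align*}
The choice of $\sigma$ ensures that $\EE\Xi=e^TRe/D=O(1/D)$.

Let $\chi=1/D+|g^Ty|/F+|g^TRe|+|\Xi|$, with $0/0=0$. Then $\EE\chi^2=O(1/D)$. The event $\mathcal G_t$ that $\chi\le\ell/\sqrt D$ and $\|g\|\le2$ fails with probability at most $e^{-\ell^2/C}$. We define $\mathcal G_t$ simultaneously for $b_0=P_{\mathcal S}b$ and for all vectors of an orthonormal basis of $\mathcal S$.

On $\mathcal G_t$ we have $\|v^\circ\|\le C(F+|u_1|+|u_2|)/D$. The second equation gives $|u_2|\le C\chi(F+|u_1|)$. The first then gives $|u_1-a_t|\le C\chi F$. Substituting again,
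\[
u_2=g^Ty+a_t\Xi+O\big((\chi^2+1/D)F\big).
\]
Every real unit vector $u$ has $\EE(u^Tg)^2\le1/D$. Using Cauchy--Schwarz for the term $(u_1-a_t)g$, we obtain
\begin{equation}\label{eq:inc}
\|v_t-a_tg\|\le C\chi F\ \text{ on }\mathcal G_t,\qquad\|\EE[v_t1_{\mathcal G_t}]\|\le CF/D .
\end{equation}

\emph{Step 3: uniform bounds.} By \eqref{eq:ward}, $\phi_t=\mathrm{Im}\,b_0^Ty_t\ge F_t^2/2$. Its increment is $-\mathrm{Im}\,y_{t-1}^Tv_t$, and $v_t=\Pi_{t-1}v_t$. By \eqref{eq:inc}, the process $(1+C/D)^{-t}\phi_t\prod_{s\le t}1_{\mathcal G_s}$ is a nonnegative supermartingale. It starts below $2$.

Apply the maximal inequality to $b_0=P_{\mathcal S}b$, which we fix from now on, and to the average over the basis. With probability $1-o(1)$, all $\mathcal G_t$ hold and
\begin{equation}\label{eq:unif}
F_t^2\le\ell,\qquad\|R_t\Pi_t\|_F^2\le\ell D\qquad\text{for all }t\le T .
\end{equation}

\emph{Step 4: one window.} Write $\Pi_{s-1}R_{s-1}g_s=\ii g_s+\epsilon_s$. By \eqref{eq:near} and Gaussian tails, with probability $1-o(1)$ we have $\|\epsilon_s\|\le C\ell^{-35}$ and $|\epsilon_{s'}^*\epsilon_s|\le\ell D^{-1/2}\|\epsilon_{s'}\|$ for all $s'<s$. The matrix of the $\epsilon_s$ in a window thus has norm $O(\ell^{-35})$.

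Let $J'$ be the strictly lower triangular part of $(e_t^T\epsilon_s)_{t,s}$. The halving decomposition used in Lemma \ref{lem:slow} gives $\|J'\|=O(\ell^{-34})$. If the window starts after $t_0$, summing the increments of $y_t$ shows that the vector $a=(a_t)$ of the window satisfies
\[
\|(I+\ii J+J')a\|\le F_{t_0}+2\sum_s\|v_s-a_sg_s\|\le C\sqrt\ell .
\]
Here we used $w\ell\le\sqrt D$. In a slow window this gives $\|a\|^2\le CK^2\ell=C\ell^{21}$. At most $2/(\eta\ell^{23})$ windows cover the run. By Lemma \ref{lem:slow}, with probability $1-o(1)$,
\begin{equation}\label{eq:sum}
\sum_{t\le T}|a_t|^2\le C/(\eta\ell^2).
\end{equation}

\emph{Step 5: the whole run.} Consider $\sum_tR_{t-1}v_t1_{\mathcal G_t}$. Stop it before step $t$ if \eqref{eq:unif} fails at time $t-1$, or if the sum in \eqref{eq:sum} up to $t$ exceeds its bound. This rule is predictable.

By \eqref{eq:inc}, the conditional means add up to a vector of norm at most $C(T/D)\sqrt{\ell/\eta}$. By \eqref{eq:unif}, the conditional second moment of $R_{t-1}g_t$ is at most $\ell$. So the martingale part has second moment at most
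\[
C\ell\cdot\frac1{\eta\ell^2}+\frac{CT\ell}{\eta D}=o(1/\eta).
\]
Hence $\|y_T\|^2=o(1/\eta)$ with probability $1-o(1)$.

In contrast, the true solution $y^\star=(W-\ii\eta)^{-1}b_0$ has $\|y^\star\|^2=\eta^{-1}\mathrm{Im}\,b_0^Ty^\star\ge1/(2\eta)$ with probability $1-o(1)$. If the algorithm succeeds, its last two products give $\|\Pi_Ty^\star\|=O(1/D)$. Then
\[
y^\star-y_T=-R_T(\Pi_TW\Pi_T+\sigma_T)\Pi_Ty^\star
\]
has norm at most $1$. These three statements are incompatible.
\end{proof}

\subsection{The Trade-off}
Define $\vartheta(m)=\max\{1/3,\ 1/2-m/4\}$.

\begin{theorem}\label{thm:main}
Fix $c_0\ge2$ and exponents with $\vartheta(m)\le a\le m$. Consider the problems \eqref{eq:class} with $n,d\le Q^a$ and $\kappa\le Q^{2/3}$, at precision $\mu=\exp(-\log^{c_0}Q)$. As $Q\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] An algorithm with $\tilde O(Q^m)$ bits solves them with $Q^{\vartheta(m)+o(1)}$ queries.
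\item[(ii)] Every algorithm with $Q^{m+o(1)}$ bits needs $Q^{\vartheta(m)-o(1)}$ queries in the worst case, even for $\kappa=1$. For $m\ge2/3$, this holds with unlimited memory.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem \ref{thm:up} with $k=\lceil Q^{\min\{m/2,1/3\}}\rceil$. For (ii), take an algorithm with $M$ bits and $T$ queries. We use it to solve the linear system above with $\nu=\mu/10$.

\emph{One approximate solve.} By \eqref{eq:nodes}, $\|A\|_F^2=O(r^2/k+D)=O(wD)$ with probability $1-o(1)$. By rotation invariance, all rows $A_i$ then have squared norm $O(w\ell)$ with probability $1-o(1)$. Put $\rho=1/(\ell\sqrt w)$ and $\gamma=\rho\eta/\sqrt D$. Given a real $b'$ with $\|(A-\ii\eta)^{-1}b'\|\le1$, define $2D$ functions on $\RR^{2D}$ by
\begin{equation}\label{eq:hard}
f_{i,\pm}(x,u)=\tfrac12\|x\|^2+\tfrac12\|u\|^2\pm\rho\,(\gamma b'_i-A_ix-\eta u_i).
\end{equation}
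Since $\|b'\|=O(w)$, they satisfy \eqref{eq:class} with $\alpha=\beta=L=1$.

Let $v=(A^2+\eta^2)^{-1}b'$, so that $(A-\ii\eta)^{-1}b'=Av+\ii\eta v$. We have $\|\gamma v/\rho\|_1\le\eta\|v\|\le1$. Hence some probability vector $q$ has $q_{i,+}-q_{i,-}=\gamma v_i/\rho$ for all $i$. At $(x,u)=\gamma(Av,\eta v)$, all functions in \eqref{eq:hard} are equal and the $q$-average of their gradients vanishes. So this point is the minimizer.

A gap of $\gamma^2/3200$ therefore yields $(A-\ii\eta)^{-1}b'$ to within $1/40$. The algorithm provides this gap if
\begin{equation}\label{eq:Q}
Q\ge3200\,\ell^2wD/\eta^2 .
\end{equation}
Each query is simulated by two products, with the first answer stored in $O(D\ell)$ bits. The errors are admissible except with probability $e^{-D/C}$ per query.

\emph{Refinement.} Suppose that $\hat y$ is within $B\ge1/D$ of $(A-\ii\eta)^{-1}b$. Initially $\hat y=0$ and $B=1/\eta$. Two products give the residual $b_1+\ii b_2$ with negligible error. Since $A^2+\eta^2$ is real and symmetric,
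\[
\|(A-\ii\eta)^{-1}(b_1+\ii b_2)\|^2=\|(A-\ii\eta)^{-1}b_1\|^2+\|(A-\ii\eta)^{-1}b_2\|^2 .
\]
So $b'=b_j/(2B)$ is allowed above, and one run gives $(A-\ii\eta)^{-1}b_j$ to within $B/20$ with probability $2/3$.

Repeat $\lceil\ell\rceil$ times, and choose a result that is within $B/10$ of more than half of the results. Its error is at most $3B/20$, except with probability $e^{-\ell/C}$. Correcting $\hat y$ halves $B$. After $O(\ell)$ rounds the error is below $1/D$.

In total we used $O(\ell^2(T+1))$ products and $M+O(D\ell^2)$ bits. By Lemma \ref{lem:lin},
\[
T\ge w/(\eta\ell^{26}),
\]
provided that \eqref{eq:Q} holds and that either $k^2\ge M+D\ell^3$ or $w=1$.

\emph{Parameters.} Suppose that $m<2/3$. Take $k=Q^{m/2+o(1)}$ large enough for the memory condition, and let $D=\lfloor\min\{Q^a/2,\sqrt{Q/k}\}\rfloor$. Then $D=Q^{\vartheta(m)+o(1)}$. Since $m/2<\vartheta(m)$, we have $w\ge1$ and, for small $c$, $\eta=1/k$. Condition \eqref{eq:Q} follows from $D^2k\le Q$. Hence $T\ge r\ell^{-26}=Q^{\vartheta(m)-o(1)}$.

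If $m\ge2/3$, take $D=\lfloor Q^{1/3}/2\rfloor$ and $k=\lfloor D\ell^{-70}\rfloor$. Then $w=1$, $\eta=D^{c-1}$, and \eqref{eq:Q} holds. Hence $T\ge D^{1-c}\ell^{-26}$ for every fixed $c>0$.
\end{proof}

\section{$(1+\varepsilon)$-Approximation of the Minimal Bounding Sphere with Limited Memory}\label{sec:mbs}
For points $b_1,\dots,b_n\in\RR^d$, the minimal bounding sphere problem has $f_i(x)=\|x-b_i\|^2$. A query returns all squared distances from $x$ and one weighted mean of the points. We normalize so that the points have norm at most $2$ and the optimal radius is at least $1$. Centering at the mean and scaling by the largest distance achieves this \cite[Lemma 6]{GGK}.

In the \emph{hyperplane version}, the points are $(b_i,t_i)\in\RR^{d+1}$ and the center must lie in $\RR^d\times\{0\}$. We assume the same normalization. The algorithm queries the functions $f_i(x)=\|x-b_i\|^2+t_i^2$ on $\RR^d$.

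\begin{corollary}
Let $\vartheta(m)\le a\le m$ and $n,d\le\varepsilon^{-a}$. Let the precision be as in Theorem \ref{thm:main}, with $Q=1/\varepsilon$. In both versions, a center whose covering radius is at most $1+\varepsilon$ times the optimum can be found with $\tilde O(\varepsilon^{-m})$ bits and $\varepsilon^{-\vartheta(m)-o(1)}$ queries. In the hyperplane version, every algorithm with $\varepsilon^{-m-o(1)}$ bits needs $\varepsilon^{-\vartheta(m)+o(1)}$ queries.
\end{corollary}
\begin{proof}
Both versions satisfy \eqref{eq:class} with $\alpha=\beta=2$ and $L=8$, and a gap of $2\varepsilon$ suffices. Theorem \ref{thm:up} gives the upper bound.

For the lower bound, the functions $2f_{i,\pm}+2$ from \eqref{eq:hard} have the required form, with
\[
b_{i,\pm}=\pm\rho(A_i^T,\eta\mathbf e_i),\qquad t_{i,\pm}^2=2-\|b_{i,\pm}\|^2\pm2\rho\gamma b'_i>0,
\]
where $\mathbf e_i$ is the $i$th coordinate vector. The squared norms of the points and the squared optimal radius lie in $[1,3]$. A $(1+\varepsilon)$-approximation thus has gap at most $9\varepsilon$, and the proof of Theorem \ref{thm:main} applies.
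\end{proof}

For the unconstrained sphere we prove only the upper bound. There, a query at the origin would reveal the row norms of $A$, which our simulation cannot supply. The lower bound also leaves open the case of exact real answers, and the trade-off for problems of size below $Q^{\vartheta(m)}$.

\end{document}
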